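# Exact Efficiency Bounds for the Parameters of Spiked Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic discriminant analysis (QDA) under a spiked covariance model is tuned through the spike strengths, the distance between the class means, and the angles among the means and spike directions. Luo, Li, Bai and Liu estimate these quantities consistently when every spike lies beyond the phase transition. We determine exactly how accurately they can be estimated when the dimension is proportional to the sample sizes. For any fixed number of Gaussian classes and of large and small spikes, we prove a local asymptotic minimax lower bound for every smooth rotation-invariant parameter. The bound is explicit in the solution of one matrix equation, and it is attained by maximizing the rotation-averaged likelihood. For generic class means it is finite however weak the spikes are, so the phase-transition assumption can be dropped. With one spike per class, the outlier-based estimators of the spikes and of their angle are inefficient whenever the two directions are neither orthogonal nor parallel. Their efficiency tends to zero at the transition.

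## I. Introduction

Quadratic discriminant analysis separates Gaussian classes by their means and covariance matrices. When the dimension $p$ is comparable to the sample sizes, these matrices need some structure, and a common choice is the spiked model of Johnstone [1]. Under this model, Sifaou et al. [2] constructed an improved QDA rule, and Luo et al. [3] constructed the spectrally-corrected and regularized rule SR-QDA, which also allows small spikes. Both rules maximize a limiting Fisher ratio that depends on finitely many unknown eigenvalues, lengths and angles. Theorem 7 of [3] estimates them consistently from the sample means and the outlying eigenpairs of each class. It leaves open how accurately they can be estimated, and whether outliers are needed at all.

Much is known about the outliers themselves. Baik and Silverstein [4] found their limits, and Paul [5], Wang et al. [6] and Bao et al. [7] found the fluctuations of the eigenvalues and eigenvectors. Less is known about optimality. Onatski et al. [8] analyzed the rotation-averaged likelihood of one subcritical spike. Dharmawansa et al. [9] proved local asymptotic normality for the eigenvalues of a supercritically spiked $F$-matrix. Koltchinskii et al. [10] obtained efficient estimators of linear functionals of an eigenvector when the effective rank is $o(n)$, and their Remark 3.1 notes that going further may require different lower-bound techniques.

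For two samples with one positive spike each, Du et al. [11] gave spectral methods that reach the joint detection threshold, together with consistent estimators of the two strengths. Yang et al. [12] found spectral thresholds for several correlated Wigner matrices. To our knowledge, no efficiency bound in the proportional regime is available for the angle between the spikes of two populations, even in the rank-one case.

In this paper, we find the efficiency bound for all smooth rotation-invariant parameters, with any fixed number of classes and of spikes of either sign. The unknown directions act as additional Gaussian noise whose covariance $N$ solves a matrix equation. The bound is the Cramér–Rao bound of a fixed-dimensional model with this noise, minus an explicit correction. We give an estimator that attains the bound, and we measure the loss of the estimators in [3].

Several ingredients come from earlier work. Maximizing an invariant likelihood to remove incidental parameters follows Moreira [13]. The function $F$ in the Appendix is a replica-symmetric potential of the kind used in low-rank estimation [14], and conditioning on the overlap with the truth follows El Alaoui and Krzakala [15]. Those methods give the log-likelihood up to $o(p)$, whereas efficiency requires its local increments up to $o(1)$. To reach this accuracy we combine them with a representation of Stiefel integrals [16], a Fock-space argument in the manner of Lehner [17], and Le Cam's observation that contiguity forces normality in a quadratic expansion with nonrandom curvature [18].

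Section II describes the model and the estimator. Section III states the bounds, and Section IV evaluates them in an example. The proofs are in the Appendix.

## II. Methodology

### A. The spiked model and the parameters of SR-QDA

In [3], class $i\in\{0,1\}$ has mean $\mu_i$ and covariance matrix
$$\Sigma_i=\sigma_i^2\Big(I_p+\sum_j\lambda_{j,i}v_{j,i}v_{j,i}^T\Big),$$
with $r_i$ distinct nonzero spikes $\lambda_{j,i}>-1$. Put $\mu=\mu_1-\mu_0$. Besides the noise variances, SR-QDA needs
$$\lambda_{j,i},\qquad \alpha_i=\frac{\|\mu\|^2}{\sigma_i^2},\qquad b_{j,i}=\frac{(\mu^Tv_{j,i})^2}{\|\mu\|^2},\qquad \psi_{j,k}=v_{j,0}^Tv_{k,1},\tag{2.1}$$
where it is assumed that $\mu^Tv_{j,i}>0$. Each spike is estimated from the spectrum of the sample covariance matrix $\hat\Sigma_i$ of its own class. With $u_{j,i}$ the outlying eigenvectors and $c_i=p/n_i$, the angles are estimated by
$$\hat\psi_{j,k}=\frac{u_{j,0}^Tu_{k,1}}{\sqrt{a_{j,0}a_{k,1}}},\qquad a_{j,i}=\frac{\lambda_{j,i}^2-c_i}{\lambda_{j,i}(\lambda_{j,i}+c_i)}.\tag{2.2}$$
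This construction requires $\lambda_{j,i}^2>c_i$.

We allow $K$ classes and separate the quantities (2.1) from the orientation of the model. Let $V$ be a $p\times r$ matrix whose orthonormal columns span the means and spike directions. The observations are
$$x_{ij}\sim\mathcal N_p\big(\sigma_iVm_i,\ \sigma_i^2(I_p+V\Lambda_iV^T)\big),\qquad 0\le i<K,\quad 1\le j\le n_i.\tag{2.3}$$
The parameter $\theta=(m_i,\Lambda_i)_i$ ranges over the set $\mathcal P$ on which $m_i\in\mathbb R^r$ and $\Lambda_i$ is symmetric with $I+\Lambda_i\succ0$. In the *centered case* we also impose $m_i=0$ throughout $\mathcal P$.

For $r\times r$ matrices $T$ and $E$, write
$$T\cdot\theta=(Tm_i,\ T\Lambda_iT^T)_i,\qquad \theta[E]=(Em_i,\ E\Lambda_i+\Lambda_iE^T)_i .$$
Thus $\theta[E]$ is the derivative of $T\cdot\theta$ at $T=I$ in the direction $E$. Since $V$ is unknown, only the orbit $\{O\cdot\theta:O\text{ orthogonal}\}$ can be identified.

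### B. The invariant likelihood estimator

Let $w_{\theta,i}$ be the density of $\mathcal N_r(m_i,I+\Lambda_i)$ with respect to $\mathcal N_r(0,I)$. Let $\bar P_\theta$ be the law of the data when $V$ is uniformly distributed. Its density with respect to the law of pure noise is
$$Z_p(\theta)=\int\prod_{i,j}w_{\theta,i}(V^Tx_{ij}/\sigma_i)\,dV.\tag{2.4}$$
Define $\hat Z_p$ by replacing $\sigma_i^2$ with $\hat\sigma_i^2=(n_ip)^{-1}\sum_j\|x_{ij}\|^2$. The estimator $\hat\theta$ is any measurable maximizer of $\hat Z_p$ over a fixed compact, rotation-invariant subset $\mathcal M_0$ of the model $\mathcal M\subset\mathcal P$.

*Remark 1.* The uniform distribution in (2.4) is only a device. The law of $\hat\theta$ is the same for every deterministic $V$.

## III. Theoretical Results

We work under the following assumptions.

**Assumption 1.** The observations (2.3) are independent, $K$, $r$ and the $\sigma_i$ are fixed, and $n_i/p\to\nu_i\in(0,\infty)$.

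**Assumption 2.** The model $\mathcal M$ is a smooth embedded submanifold of $\mathcal P$. It contains $T\cdot\theta'$ whenever $\theta'\in\mathcal M$, $T$ is invertible and $T\cdot\theta'\in\mathcal P$. The real parameter of interest $f(\theta',\sigma)$ is unchanged by rotations of $\theta'$ and is continuously differentiable near the point $(\theta,\sigma)$ under study, where $\theta\in\mathcal M$.

Fixing the numbers of large and small spikes in each class, as in [3], gives such a model. The quantities (2.1) are such parameters. We suppress the argument $\sigma$ when it takes its true value.

**Assumption 3.** (a) The equation
$$N^{-1}=\sum_i\nu_i\big\{m_im_i^T+\Lambda_i(I+\Lambda_i+N)^{-1}\Lambda_i\big\}\tag{3.1}$$
has a solution $N\succ0$. (b) The only orthogonal matrix fixing $\theta$ is $I$, or $\pm I$ in the centered case.

The solution is then unique, by Lemma 1. Assumption 3 replaces the phase-transition condition, and the first theorem shows that it usually places no restriction on the spike sizes.

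**Theorem 1.** *Suppose that no proper subspace of $\mathbb R^r$ contains every $m_i$ and is invariant under every $\Lambda_i$. Then Assumption 3 holds for all $\nu_i>0$. In particular, it holds in the model of [3] whenever all $\mu^Tv_{j,i}\ne0$.*

*Remark 2.* We treat $r$ as known. When the means and spike directions are linearly independent, $r=r_0+r_1+2$, so this adds nothing to what is assumed known in [3]. Theorem 1 includes small spikes with $p>n_i$, which never produce an outlier.

Put $D_i=I+\Lambda_i+N$. For a tangent vector $h=(\dot m_i,\dot\Lambda_i)_i$, define
$$\|h\|_N^2=\sum_i\nu_i\Big\{\dot m_i^TD_i^{-1}\dot m_i+\tfrac12\operatorname{tr}\big[(D_i^{-1}\dot\Lambda_i)^2\big]\Big\}.$$
This is the Fisher information of the $r$-dimensional classes $\mathcal N_r(m_i,I+\Lambda_i+N)$ with $N$ held fixed. Let
$$J(h)=\operatorname*{crit}_{E\in\mathbb R^{r\times r}}\Big\{\|h+\theta[E]\|_N^2-\tfrac12\operatorname{tr}\big[(N^{-1}(E+E^T))^2\big]\Big\},\tag{3.2}$$
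where crit denotes the value at the critical point. Lemma 5 shows that this point is unique.

Choose a smooth chart $t\mapsto\theta(t)$, $t\in\mathbb R^d$, of $\mathcal M$ modulo rotations. That is, $\theta(0)=\theta$, and the derivative at $0$ is an isomorphism onto a complement of the tangent space of the orbit. Let $\mathbf J$ be the matrix of $J$ in this chart.

**Theorem 2.** *Under Assumptions 1 to 3, $\mathbf J\succ0$. For every sequence $t_p\to0$ there are statistics $\Delta_p$ such that, under $\bar P_{\theta(t_p)}$ and for every $h\in\mathbb R^d$,*
$$\log\frac{Z_p(\theta(t_p+h/\sqrt p))}{Z_p(\theta(t_p))}=h^T\Delta_p-\tfrac12h^T\mathbf Jh+o_P(1),\qquad \Delta_p\xrightarrow{\mathcal D}\mathcal N_d(0,\mathbf J).\tag{3.3}$$

The inverse information has a closed form. Let $df$ be the differential of $f$ at $\theta$, and let $\|df\|_N$ be the maximum of $df(h)$ over vectors $h$ tangent to $\mathcal M$ with $\|h\|_N\le1$. By invariance, $df(\theta[E])=0$ for antisymmetric $E$. Hence there is a symmetric matrix $H$ with $df(\theta[E])=2\operatorname{tr}(HE)$ for all $E$. Define
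$$\boxed{\ \mathsf v(f)=\|df\|_N^2-2\operatorname{tr}\big[(HN)^2\big].\ }\tag{3.4}$$
A *loss* is a continuous even function $\varrho\ge0$ that is nondecreasing on $[0,\infty)$. Let $\varepsilon$ be a standard normal variable.

**Theorem 3.** *Under Assumptions 1 to 3, every sequence of estimators $\tilde f_p$ satisfies, for every loss,*
$$\lim_{M\to\infty}\liminf_{p\to\infty}\ \sup_{\substack{\theta'\in\mathcal M\\ \|\theta'-\theta\|\le M/\sqrt p}}\ \sup_V\ \mathbb E_{\theta',V}\,\varrho\big(\sqrt p\,(\tilde f_p-f(\theta'))\big)\ \ge\ \mathbb E\,\varrho\big(\sqrt{\mathsf v(f)}\,\varepsilon\big).$$
*This holds even if the $\sigma_i$ are known.*

**Theorem 4.** *Under Assumptions 1 to 3, let $\theta$ be interior to $\mathcal M_0$ relative to $\mathcal M$. For every sequence of true parameters $\theta_p\to\theta$ in $\mathcal M$ and every sequence $V_p$,*
$$\sqrt p\,\big(f(\hat\theta,\hat\sigma)-f(\theta_p,\sigma)\big)\xrightarrow{\mathcal D}\mathcal N(0,\mathsf v(f)).$$
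*Hence the bound of Theorem 3 is attained for every bounded loss, with the $\sigma_i$ unknown.*

We now evaluate (3.4) in the two smallest models that contain the angles in (2.1). Write
$$\mathcal V_\psi(s_0,s_1)=(1-\psi^2)\Big(\frac1{s_0}+\frac1{s_1}\Big)+\frac1{s_0s_1}+\frac{\psi^2}2\Big(\frac1{s_0^2}+\frac1{s_1^2}\Big).$$
For a class with a single spike $\lambda_i\neq0$, put $\kappa_i=\nu_i\lambda_i^2$ and $s_i^\circ=(\kappa_i-1)/(1+\lambda_i)$. The spike produces an outlier exactly when $s_i^\circ>0$. Consider the equations
$$s_i=\frac{\kappa_i\tau_i}{1+(1+\lambda_i)\tau_i},\qquad \tau_i=s_i+\frac{\psi^2s_{1-i}}{1+(1-\psi^2)s_{1-i}}.\tag{3.5}$$

**Theorem 5.** *(a) Take two centered classes with one spike each and $\psi=v_0^Tv_1\in(0,1)$. Assumption 3 holds if and only if*
$$\max(\kappa_0,\kappa_1)\ge1\quad\text{or}\quad(1-\kappa_0)(1-\kappa_1)<\kappa_0\kappa_1\psi^4.\tag{3.6}$$
*In that case (3.5), for $i=0,1$, has a unique positive solution. It satisfies $s_i>s_i^\circ$, and*
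$$\mathsf v(\psi)=\mathcal V_\psi(s_0,s_1),\qquad \mathsf v(\lambda_i)=2\lambda_i^2(1+\lambda_i)\frac{2s_i-s_i^\circ}{s_i^2}.\tag{3.7}$$

*(b) Take one class with one spike, $\alpha=\|\mu_0\|^2/\sigma_0^2>0$ and $b=(\mu_0^Tv_0)^2/\|\mu_0\|^2\in(0,1)$. Let $s_0>0$ solve (3.5) for $i=0$, with $s_1=\nu_0\alpha$ and $\psi=\sqrt b$. For every $\lambda_0\ne0$, $\mathsf v(\lambda_0)$ is given by (3.7), and*
$$\mathsf v(\sqrt b)=\mathcal V_{\sqrt b}(s_0,\nu_0\alpha)+\frac{\lambda_0(1-b)^2}{\nu_0\alpha},\qquad \mathsf v(\alpha)=\frac{4\alpha(1+\lambda_0b)}{\nu_0}+\frac2{\nu_0^2}.$$

For positive spikes and equal sample sizes, (3.6) coincides with the detection threshold in [11]. The last theorem compares (3.7) with the estimators of [3].

**Theorem 6.** *In the model of Theorem 5(a), let $\kappa_0,\kappa_1>1$, and put $a_i=s_i^\circ/(1+s_i^\circ)$.*

*(a) Estimators of $\lambda_i$ that use only class $i$ obey the bound of Theorem 3 with variance $2\lambda_i^2(1+\lambda_i)/s_i^\circ$. The ratio of $\mathsf v(\lambda_i)$ to this variance is*
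$$1-(1-s_i^\circ/s_i)^2<1.$$

*(b) Let $\tilde\psi=|u_0^Tu_1|/A_p$, where $A_p$ is a function of the two sample spectra and the true $\theta$, and $A_p\to\sqrt{a_0a_1}$ in probability. For every loss,*
$$\liminf_{p\to\infty}\mathbb E\,\varrho\big(\sqrt p(\tilde\psi-\psi)\big)\ge\mathbb E\,\varrho\big(\mathcal V_\psi(s_0^\circ,s_1^\circ)^{1/2}\varepsilon\big),$$
*and $\mathcal V_\psi(s_0^\circ,s_1^\circ)>\mathsf v(\psi)$.*

*(c) As $\nu_0\downarrow\lambda_0^{-2}$, the variances for $\lambda_0$ and $\psi$ in (a) and (b) tend to infinity, while $\mathsf v(\lambda_0)$ and $\mathsf v(\psi)$ stay bounded.*

*Remark 3.* Part (b) covers (2.2), with either true or estimated spikes in the denominator. The comparison also holds for arbitrary unknown means. Indeed, $(n_i-1)\hat\Sigma_i$ is distributed as the scatter matrix of $n_i-1$ centered observations, and in the centered case $\hat\theta$ uses only the scatter matrices.

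## IV. Numerical Results

Take $\lambda_0=\lambda_1=\lambda$ and $\nu_0=\nu_1=\nu$ in Theorem 5(a). Then $s_0=s_1=s$ is the positive root of
$$1+(1-\psi^2)s=\{\nu\lambda^2-(1+\lambda)s\}\{1+\psi^2+(1-\psi^2)s\}.$$
Table I evaluates the formulas of Theorems 5 and 6. Its entries are not Monte Carlo results.

**Table I.** Asymptotic variances on the scale $\sqrt p$, for $\psi=0.8$.

| $\nu$ | $\lambda$ | Optimal for $\psi$ | Lower bound for (2.2) | Optimal for $\lambda_i$ | Optimal from one class |
|---|---|---|---|---|---|
| 1 | 2 | 2.00 | 2.36 | 23.8 | 24.0 |
| 1 | 1.2 | 14.3 | 44.6 | 25.2 | 31.7 |
| 1 | 1.05 | 33.8 | 670 | 34.9 | 90.4 |
| 1 | 0.9 | 168 | no outlier | 91.2 | no outlier |
| 2 | −0.75 | 1.04 | 8.00 | 0.290 | 0.563 |
| 0.8 | −0.95 | 2.69 | no outlier | 0.780 | no outlier |

The gap between the bounds is small for the strongest spike. At $\lambda=1.05$, the variance of (2.2) is more than 19 times the optimum. In the last row both sample covariance matrices are singular, yet the small spikes and their angle are estimable at rate $\sqrt p$.

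## Appendix

Five lemmas precede the proofs of the theorems. Lemma 1 treats equation (3.1). Lemmas 2 to 4 evaluate the part of (2.4) in which the trial frame has a given overlap $R$ with the true one. Lemma 5 integrates over $R$. The letter $c$ denotes positive constants.

Put $C_i=I+\Lambda_i$, $S=N^{-1}$ and $Q=(I+N)^{-1}$. Call a parameter *spanning* if no nonzero vector is orthogonal to all its $m_i$ and annihilated by all its $\Lambda_i$. For $X\succeq0$, let
$$\mathcal T(X)=\sum_i\nu_i\big\{m_im_i^T+\Lambda_iX^{1/2}(I+X^{1/2}C_iX^{1/2})^{-1}X^{1/2}\Lambda_i\big\}.$$
The factor between the two $\Lambda_i$ equals $C_i^{-1}-C_i^{-1}(X+C_i^{-1})^{-1}C_i^{-1}$, and it equals $(C_i+X^{-1})^{-1}$ when $X\succ0$. So $\mathcal T$ is continuous, bounded and order preserving, and (3.1) reads $S=\mathcal T(S)$. The range of $\mathcal T(X)$ is spanned by the $m_i$ and the spaces $\Lambda_i\operatorname{range}(X)$.

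**Lemma 1.** *Under Assumption 3, $\theta$ is spanning and $N$ is unique. The function*
$$F(P)=\tfrac12\{\operatorname{tr}P+\log\det(I-P)\}+\tfrac12\sum_i\nu_i\{m_i^TPm_i+\operatorname{tr}(P\Lambda_i)-\log\det(I+P\Lambda_i)\}$$
*has $Q$ as its only maximizer on $0\preceq P\prec I$, and its Hessian there is negative definite.*

*Proof.* Since $\mathcal T(S)\succ0$, $\theta$ is spanning. For $X\succ0$ and $0<t<1$ we have $(C_i+X^{-1}/t)^{-1}\succ t(C_i+X^{-1})^{-1}$. Therefore
$$\mathcal T(tX)\succ t\,\mathcal T(X).\tag{A.1}$$
Let $S'\succ0$ be another fixed point, and let $t$ be maximal with $tS'\preceq S$. If $t<1$, then $S\succeq\mathcal T(tS')\succ tS'$, a contradiction. So $S'\preceq S$, and $S'=S$ by symmetry.

With $X_P=P(I-P)^{-1}$, differentiation gives $2\nabla F(P)=\mathcal T(X_P)-X_P$. A maximizer $P$ exists because $F\to-\infty$ as $\|P\|\to1$. It satisfies $\mathcal T(X_P)\preceq X_P$, so its range contains the $m_i$ and is invariant under the $\Lambda_i$. The reflection in this range fixes $\theta$, which forces $P\succ0$ or $P=0$. By (A.1), $F$ increases strictly along the path $X_P=tS$, $0\le t\le1$, so $P\ne0$. Thus $P$ is an interior critical point, and $P=Q$.

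The derivative of $\mathcal T$ at $S$ is the order-preserving map $\mathcal KX=\sum_i\nu_i\Lambda_iD_i^{-1}NXND_i^{-1}\Lambda_i$. We have
$$S-\mathcal KS=\sum_i\nu_i\{m_im_i^T+\Lambda_iD_i^{-1}C_iD_i^{-1}\Lambda_i\}\succ0.$$
Hence $\mathcal K^n\to0$ and $\mathrm{Id}-\mathcal K$ is invertible. The Hessian of $F$ at its maximum is therefore nonsingular. ∎

For the next lemmas, rotate and scale so that the true $V$ consists of the first $r$ coordinate vectors and $\sigma_i=1$. The true parameter may be any sequence $\theta_p\to\theta$. Write $x_{ij}=(\xi_{ij},y_{ij})$ with $\xi_{ij}\in\mathbb R^r$. The matrices $Y_i=(y_{ij})_j$ are standard Gaussian and independent of the $\xi_{ij}$. Put $W_i=Y_iY_i^T/p$. We work on the event that all data matrices have operator norm $O(\sqrt p)$, whose probability tends to one.

For a trial parameter $\theta'=(m_i',\Lambda_i')_i$,
$$\log w_{\theta',i}(x)=\text{const}+\eta_i^Tx+\tfrac12x^T\Theta_ix,$$
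where $\eta_i=(I+\Lambda_i')^{-1}m_i'$ and $\Theta_i=I-(I+\Lambda_i')^{-1}\prec I$. For $0\prec G\prec I$, define
$$\Pi_i=\Theta_i(I-G\Theta_i)^{-1},\qquad L(G)=G^{-1}+\sum_i\nu_i\Pi_i,\qquad \mathcal K_GX=\sum_i\nu_i\Pi_iGXG\Pi_i.$$
The $\Pi_i$ are symmetric. Call $G$ *stable* if $\mathcal K_GX\prec X$ for some $X\succ0$. This is an open condition. The derivative of $L(\cdot)$ in the direction $GXG$ is $\mathcal K_GX-X$, so $L(\cdot)$ is a local diffeomorphism at each stable point.

We use the following form of strong asymptotic freeness. Consider the Hilbert space with orthonormal basis $e_\beta$ indexed by finite words $\beta$ in the class labels. Let $\mathsf a_ie_\beta=e_{i\beta}$ and $\mathsf W_i=(\mathsf a_i+\sqrt{\nu_i})(\mathsf a_i+\sqrt{\nu_i})^*$. In the vacuum state $e_\emptyset$, these are free Marchenko–Pastur variables [19]. For every noncommutative polynomial $\pi$ with $r\times r$ matrix coefficients,
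$$\|\pi(W)\|\le\|\pi(\mathsf W)\|+o_P(1),\qquad (\mathrm{id}\otimes p^{-1}\operatorname{tr})\,\pi(W)\xrightarrow{P}\pi(\mathsf W)_{\emptyset\emptyset},\tag{A.2}$$
where the subscript denotes the $r\times r$ vacuum block. This follows from the theorem for GOE and deterministic matrices in [20, Sec. 4.2], by realizing the $Y_i$ as off-diagonal blocks. See [21] for the passage to matrix coefficients.

**Lemma 2.** *Let $G$ be stable, $L=L(G)$ and $\mathcal L=L\otimes I-\sum_i\Theta_i\otimes W_i$. Then $\mathcal L\succeq cI$ with probability tending to one. Moreover, in probability, $(\mathrm{id}\otimes p^{-1}\operatorname{tr})\mathcal L^{-1}\to G$ and*
$$p^{-1}\log\det\mathcal L\to\operatorname{tr}(LG)-r-\log\det G+\sum_i\nu_i\log\det(I-G\Theta_i).\tag{A.3}$$
*Let $B_i$ be $r\times n_i$ matrices independent of the $Y$'s with $B_iB_i^T/n_i\xrightarrow{P}M_i$, and let $\mathbf b=p^{-1}\operatorname{vec}\sum_iY_iB_i^T$. Then*
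$$\mathbf b^T\mathcal L^{-1}\mathbf b\xrightarrow{P}\sum_i\nu_i\operatorname{tr}\big[(G^{-1}-\Theta_i)^{-1}M_i\big].\tag{A.4}$$

*Proof.* Let $\mathsf L=L\otimes1-\sum_i\Theta_i\otimes\mathsf W_i$ and $\mathsf A_i=I\otimes\mathsf a_i^*-\sqrt{\nu_i}\,G\Pi_i\otimes1$. We have
$$\sum_i\mathsf a_i\mathsf a_i^*=1-e_\emptyset e_\emptyset^*,\qquad (G^{-1}-\Theta_i)G\Pi_i=\Theta_i,\qquad \Pi_iG\Theta_i=\Pi_i-\Theta_i.$$
These identities give
$$\mathsf L=G^{-1}\otimes e_\emptyset e_\emptyset^*+\sum_i\mathsf A_i^*\big((G^{-1}-\Theta_i)\otimes1\big)\mathsf A_i\succeq0.\tag{A.5}$$
By stability, $L-2cI$ is also a value of $L(\cdot)$ for small $c$. Hence $\mathsf L\succeq2c$. Applying (A.2) to a large constant minus $\mathcal L$ gives the first claim.

Fix $x\in\mathbb R^r$, and set $\phi_\emptyset=x$ and $\phi_{i\beta}=\sqrt{\nu_i}G\Pi_i\phi_\beta$. Choose $X\succ0$ and $\rho<1$ with $\mathcal K_GX\preceq\rho X$. Then $\sum_i\phi_{i\beta}^TX\phi_{i\beta}\le\rho\,\phi_\beta^TX\phi_\beta$, so $\phi=\sum_\beta\phi_\beta\otimes e_\beta$ converges. Since every $\mathsf A_i\phi=0$, (A.5) yields $\mathsf L\phi=G^{-1}x\otimes e_\emptyset$. Thus $(\mathsf L^{-1})_{\emptyset\emptyset}=G$. Polynomial approximation in (A.2) now gives the second claim. It also shows that $p^{-1}\log\det\mathcal L\to\operatorname{tr}(\log\mathsf L)_{\emptyset\emptyset}$.

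To evaluate this limit, put $G(s)=((\mathsf L+s)^{-1})_{\emptyset\emptyset}$ for $s\ge0$. The preceding argument gives $L(G(s))=L+sI$ for small $s$. Since $0\prec G(s)\preceq G$, analyticity extends this identity to all $s\ge0$. Evaluate the right side of (A.3) at $(L+sI,G(s))$. Its partial derivative in $G$ vanishes, so its derivative in $s$ is $\operatorname{tr}G(s)$. This is also the derivative of $\operatorname{tr}(\log(\mathsf L+s))_{\emptyset\emptyset}$. Both functions equal $r\log s+o(1)$ as $s\to\infty$, which proves (A.3).

For (A.4), rotate the columns of $Y_i$ so that $B_i=((B_iB_i^T)^{1/2},0)$. Let $\mathcal L'$ be $\mathcal L$ with the first $r$ columns of each $Y_i$ removed. Let $\mathcal U$ be the row of blocks $I\otimes y/\sqrt p$, where $y$ runs over the removed columns. By independence and the claims already proved,
$$\mathcal U^T\mathcal L'^{-1}\mathcal U\to\operatorname{diag}(G,\dots,G).$$
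By Woodbury's identity, $\mathcal U^T\mathcal L^{-1}\mathcal U$ tends to the block diagonal matrix with $r$ copies of each $(G^{-1}-\Theta_i)^{-1}$. Finally, $\mathbf b$ is $\mathcal U$ applied to the stacked columns of the matrices $(B_iB_i^T/p)^{1/2}$. ∎

Write the integration variable in (2.4) as $\binom RU$, where $R$ is $r\times r$. Then $U^TU=\Gamma:=I-R^TR$. Call $(R,\theta')$ *generic* if $R$ is invertible, $\|R\|<1$ and $\theta'$ is spanning. With $g\sim\mathcal N_r(0,I)$, put
$$\begin{aligned}\zeta_i(x)&=\log\mathbb E\,w_{\theta',i}(x+G^{1/2}g)\\&=\log w_{\theta',i}(x)+\tfrac12(\eta_i+\Theta_ix)^T(G^{-1}-\Theta_i)^{-1}(\eta_i+\Theta_ix)-\tfrac12\log\det(I-G\Theta_i).\end{aligned}$$
With $\xi_i\sim\mathcal N_r(m_i,C_i)$, define
$$\Phi(R,G,\theta')=\tfrac12\log\det G+\tfrac12\operatorname{tr}[L(G)(\Gamma-G)]+\sum_i\nu_i\,\mathbb E\,\zeta_i(R^T\xi_i).$$

**Lemma 3.** *(a) For generic $(R,\theta')$, the minimum of $\Phi(R,\cdot,\theta')$ over $0\prec G\preceq\Gamma$ is attained at a critical point $G\prec\Gamma$. Every critical point $G\prec\Gamma$ is stable.*

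*(b) For invertible $R$ and $0\prec G\prec\Gamma$, use the coordinates $\Omega=R^{-T}(I-G)R^{-1}$ and $T=R^{-T}(I-G)$. Then*
$$\begin{aligned}\Phi={}&F(\Omega^{-1})-\sum_i\nu_i\operatorname{KL}\big(\mathcal N(m_i,\Omega+\Lambda_i)\,\|\,\mathcal N(Tm_i',\Omega+T\Lambda_i'T^T)\big)\\&+\operatorname{KL}\big(\mathcal N(0,\Omega-I)\,\|\,\mathcal N(0,\Omega-TT^T)\big).\end{aligned}\tag{A.6}$$

*Proof.* (a) We have $\nabla\zeta_i(x)=(I-\Theta_iG)^{-1}(\eta_i+\Theta_ix)$ and $\nabla^2\zeta_i=\Pi_i$. The heat equation gives $2\partial_G\zeta_i=\Pi_i+\nabla\zeta_i\nabla\zeta_i^T$. Consequently,
$$2\partial_G\Phi=\mathcal K_GX-X+\Xi,\tag{A.7}$$
where $X=G^{-1}(\Gamma-G)G^{-1}$ and $\Xi=\sum_i\nu_i\mathbb E[(\nabla\zeta_i\nabla\zeta_i^T)(R^T\xi_i)]$.

Suppose $\Xi x=0$. Since $R^T\xi_i$ has a density, $x^T\nabla\zeta_i$ vanishes identically. Its linear part gives $\Theta_ix=0$, and its constant part then gives $\eta_i^Tx=0$. As $\theta'$ is spanning, $x=0$. So $\Xi\succ0$.

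The minimum exists because $\log\det G+\operatorname{tr}(G^{-1}\Gamma)\to\infty$ as $G$ becomes singular, while the other terms stay bounded. At the minimum $G$ can be decreased in any direction, so $\partial_G\Phi\preceq0$. Then $X\succeq\mathcal K_GX+\Xi\succ0$, and the minimum is interior. At any interior critical point, (A.7) gives $\mathcal K_GX\prec X$.

(b) The change of coordinates has the smooth inverse $R=\Omega^{-1}T$, $I-G=T^T\Omega^{-1}T$. Since $\zeta_i$ is quadratic with Hessian $\Pi_i$,
$$\Phi=\tfrac12\{\log\det G+\operatorname{tr}[G^{-1}(\Gamma-G)]\}+\sum_i\nu_i\mathbb E\,\zeta_i(R^Tz_i),\qquad z_i\sim\mathcal N(m_i,\Omega+\Lambda_i).$$
Write $\bar G=I-G$. By Bayes' formula, $e^{\zeta_i}$ is the density of $\mathcal N(\bar Gm_i',\bar G+\bar G\Lambda_i'\bar G)$ with respect to $\mathcal N(0,\bar G)$. Hence $e^{\zeta_i(R^Tz)}$ is the density of $\mathcal N(Tm_i',\Omega+T\Lambda_i'T^T)$ with respect to $\mathcal N(0,\Omega)$. So $\mathbb E\zeta_i(R^Tz_i)$ equals $\operatorname{KL}(\mathcal N(m_i,\Omega+\Lambda_i)\|\mathcal N(0,\Omega))$ minus the $i$th divergence in (A.6). The first of these is the $i$th term of $F(\Omega^{-1})$.

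Finally, $\Omega-I=R^{-T}(\Gamma-G)R^{-1}$ and $\Omega-TT^T=R^{-T}G\bar GR^{-1}$. Using $(G\bar G)^{-1}=G^{-1}+\bar G^{-1}$, the last divergence in (A.6) equals
$$\tfrac12\{\log\det G+\operatorname{tr}[G^{-1}(\Gamma-G)]\}-\tfrac12\{\operatorname{tr}\Omega^{-1}+\log\det(I-\Omega^{-1})\}.$$
Adding the terms proves (A.6). ∎

Let $\mathcal H(R,U)=\sum_{i,j}\log w_{\theta',i}(R^T\xi_{ij}+U^Ty_{ij})$. Under the uniform law, $R$ has density $\rho_p(R)=e^{O(\log p)}(\det\Gamma)^{(p-2r-1)/2}$ on $\|R\|<1$. Thus
$$Z_p(\theta')=\int z_p(R,\theta')\,dR,\qquad z_p(R,\theta')=\rho_p(R)\,\mathbb E_U[e^{\mathcal H}\mid R].$$

**Lemma 4.** *Let $(R_0,\theta_0')$ be generic, and let $G_0\prec I-R_0^TR_0$ be a critical point of $\Phi(R_0,\cdot,\theta_0')$. The Hessian in $G$ is positive definite there, so $G_0$ extends to a smooth family of critical points $G(R,\theta')$. Uniformly near $(R_0,\theta_0')$,*
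$$z_p(R,\theta')=k_p\,e^{p\Psi_p(R,\theta')}\{q(R,\theta')+o_P(1)\}.$$
*Here $k_p$ is a constant with $\log k_p=O(\log p)$, and $q$ is nonrandom, continuous and positive. The functions $\Psi_p$ converge in $C^2$, in probability, to $\Psi(R,\theta')=\Phi(R,G(R,\theta'),\theta')$.*

*Proof.* Let $L$ be near $L(G_0)$, and define $\mathcal L$ and $\mathbf b$ as in Lemma 2, with $B_i$ having columns $\eta_i+\Theta_iR^T\xi_{ij}$. Give an unconstrained $U$ the density proportional to $\exp\{\mathcal H(R,U)-\frac p2\operatorname{tr}(LU^TU)\}$. Then $\operatorname{vec}U$ is Gaussian with mean $\mathcal L^{-1}\mathbf b$ and covariance $(p\mathcal L)^{-1}$. Let $\varphi_p$ be the density of $U^TU$.

A matrix with independent $\mathcal N(0,1/p)$ entries is uniform given its Gram matrix. Comparing the two Gaussian densities therefore gives the exact identity
$$z_p=k_p^0\,e^{p\mathcal F_p}\varphi_p(\Gamma),\qquad \mathcal F_p=\frac{\mathcal H(R,0)}p+\frac12\Big\{\operatorname{tr}(L\Gamma)-r+\mathbf b^T\mathcal L^{-1}\mathbf b-\frac{\log\det\mathcal L}p\Big\}.$$
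The constant $k_p^0$ is $(p/2\pi)^{r^2/2}$ divided by the $\mathrm{Wishart}_r(p,I/p)$ density at $I$.

By Lemma 3(a), $G_0$ is stable. Near $(R_0,L(G_0),\theta_0')$ we may thus write $L=L(G)$ with $G$ stable, and Lemma 2 gives $\mathcal F_p\to\Phi(R,G,\theta')$ pointwise. With probability tending to one, $cI\preceq\mathcal L\preceq c^{-1}I$ throughout a neighborhood. There the derivatives of $\mathcal F_p$ of each order are bounded uniformly in $p$. By the Arzelà–Ascoli theorem, $\mathcal F_p$ and its derivatives converge locally uniformly in probability.

We have $2\partial_L\mathcal F_p=\Gamma-\mathbb E[U^TU]$. For symmetric $A$,
$$\partial_L^2\mathcal F_p[A,A]=\tfrac p4\operatorname{Var}\operatorname{tr}(AU^TU)\ge\tfrac1{2p}\operatorname{tr}(\mathcal A^2)\ge c\|A\|^2,$$
where $\mathcal A=\mathcal L^{-1/2}(A\otimes I)\mathcal L^{-1/2}$. This proves the assertion about the Hessian. By the implicit function theorem, $\mathcal F_p$ has a critical point $L_p(R,\theta')$, and its critical value $\Psi_p$ converges to $\Psi$ in $C^2$.

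Take $L=L_p$, so that $\mathbb E[U^TU]=\Gamma$. Up to a constant, $\sqrt p\operatorname{tr}[A(U^TU-\Gamma)]$ is the sum of $p^{-1/2}g^T\mathcal Ag$ and a linear form in $g$ of norm $O(\|A\|)$, where $g$ is standard Gaussian. For bounded $A$, its log characteristic function is therefore $-2\partial_L^2\mathcal F_p[A,A]+O(p^{-1/2})$. For all $A$, the modulus of the characteristic function is at most
$$\det(I+4\mathcal A^2/p)^{-1/4}\le(1+c\|A\|^2/p)^{-(p-r)/4}.$$
Indeed, $\mathcal A$ has at least $p-r$ singular values of size at least $\|A\|/\|\mathcal L\|$. For large $p$ these bounds have a common integrable majorant. By Fourier inversion, $p^{-r(r+1)/4}\varphi_p(\Gamma)$ converges uniformly to the value at zero of a nondegenerate centered normal density. This value is $q$. ∎

**Lemma 5.** *Let Assumptions 1 and 3 hold.*

*(a) For each compact subset of $\mathcal P$ disjoint from the orbit of $\theta$, there is $\delta>0$ such that, with probability tending to one, $\log Z_p\le p(F(Q)-\delta)$ on that subset.*

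*(b) Uniformly for $\theta'$ near $\theta$ in $\mathcal P$,*
$$\log Z_p(\theta')=k_p'+p\,\ell_p(\theta')+q_1(\theta')+o_P(1).\tag{A.8}$$
*Here $k_p'=O(\log p)$ is a constant, $q_1$ is nonrandom and continuous, and $\ell_p$ converges in $C^2$, in probability, to a nonrandom function $\ell$. Moreover, $\ell(\theta)=F(Q)$ and*
$$\ell(\theta')\le F(Q)-c\min_O\|O\cdot\theta'-\theta\|^2.\tag{A.9}$$

*(c) The critical point in (3.2) is unique, and $-\nabla^2\ell(\theta)[h,h]=J(h)$.*

*Proof.* Given $R$, write $U=U_0\Gamma^{1/2}$ with $U_0$ a uniform frame. The function $\mathcal H/p$ is Lipschitz in the frame and locally Lipschitz in $\theta'$, uniformly in $p$. So the functions $\chi_p=p^{-1}\log\mathbb E_U[e^{\mathcal H}\mid R]$ are equicontinuous on compact subsets of $\{\|R\|\le1\}\times\mathcal P$. By Lemmas 3(a) and 4, they converge at the generic pairs, which are dense. Hence they converge locally uniformly, in probability, to a continuous $\chi$. The function $\Psi=\chi+\frac12\log\det\Gamma$ agrees with that of Lemma 4 wherever the lemma applies. At generic pairs it equals $\min_G\Phi$.

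Write $R=PO$ with $P\succeq0$ and $O$ orthogonal. For a generic pair, try $G=I-(R^TR)^{1/2}\prec\Gamma$. Then $\Omega=P^{-1}$ and $T=O$, so the last divergence in (A.6) vanishes. We obtain
$$\Psi(R,\theta')\le F(P)-\sum_i\nu_i\operatorname{KL}\big(\mathcal N(m_i,P^{-1}+\Lambda_i)\,\|\,\mathcal N(Om_i',P^{-1}+O\Lambda_i'O^T)\big).\tag{A.10}$$
By continuity, (A.10) holds for all $\theta'$ when $0\prec P\prec I$, and $\Psi\le F(P)$ holds for singular $P$ as well. By Lemma 1, $\Psi\le F(Q)$, with equality only if $P=Q$ and $O\cdot\theta'=\theta$. Upper semicontinuity and compactness give (a).

The point $(R,G,\theta')=(Q,I-Q,\theta)$ corresponds to $T=I$ and $\Omega=I+N$. There $F$ is critical and every divergence in (A.6) is zero. So it is a critical point of $\Phi$ with value $F(Q)$, and Lemma 4 applies. Near this point, (A.10) and Lemma 1 give
$$\Psi(PO,\theta')\le F(Q)-c\|P-Q\|^2-c\|O\cdot\theta'-\theta\|^2.\tag{A.11}$$
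By Assumption 3(b), the map $E\mapsto\theta[E]$ is injective on antisymmetric matrices. Thus $\Psi(\cdot,\theta)$ has a negative definite Hessian at $Q$.

For $\theta'$ near $\theta$, values of $R$ outside a small neighborhood of $Q$ contribute an exponentially small fraction of $Z_p(\theta')$. The only exception is the neighborhood of $-Q$ in the centered case, which contributes exactly as much as that of $Q$. Laplace's method and Lemma 4 now give (A.8), with $\ell_p(\theta')$ the maximum of $\Psi_p(\cdot,\theta')$ near $Q$. Inequality (A.9) follows from (A.11).

The function $\ell$ is the critical value of $\Phi$ in $(R,G)$. This critical point is nondegenerate, since the Hessian in $G$ is positive definite and its Schur complement is negative definite. Put $T=I+E$ and $\theta'=\theta+h$ in (A.6). The second-order part is
$$\tfrac12\nabla^2F(Q)[\Omega^{-1}-Q,\Omega^{-1}-Q]-\tfrac12\|h+\theta[E]\|_N^2+\tfrac14\operatorname{tr}\big[(N^{-1}(E+E^T))^2\big].$$
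The variable $\Omega$ separates from $(E,h)$, so the form in $E$ is nonsingular. Taking the critical value proves (c). ∎

**Proof of Theorem 1.** The iterates $\mathcal T^n(0)$ increase to a fixed point. Its range contains the $m_i$ and is invariant under the $\Lambda_i$, so it is positive definite. If $O\cdot\theta=\theta$, the fixed space of $O$ has the same two properties, so $O=I$.

In the model of [3], the spikes of a class are distinct. The projection of $\mu$ onto $v_{j,i}$ is therefore a polynomial in $\Sigma_i$ applied to $\mu$. If all these projections are nonzero, an invariant subspace containing the means contains every spike direction. ∎

**Proof of Theorem 2.** By (A.9), $\nabla\ell(\theta)=0$ and $\ell(\theta(t))\le\ell(\theta)-c\|t\|^2$. With Lemma 5(c), this gives $\mathbf J\succ0$. Put $\Delta_p=\sqrt p\,\nabla_t\ell_p(\theta(t))|_{t=t_p}$. By (A.8) and Taylor's formula, the log-likelihood ratio in (3.3) equals
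$$h^T\Delta_p-\tfrac12h^T\mathbf Jh+o_P(1+\|h\|^2),\tag{A.12}$$
uniformly on any ball of radius $o(\sqrt p)$.

A likelihood ratio has mean one and so is bounded above in probability. Taking $h$ to be plus or minus each coordinate vector shows that $\Delta_p$ is tight. The log-likelihood ratio is therefore tight under $\bar P_{\theta(t_p)}$. The same argument applies at the base point $t_p+h/\sqrt p$ with increment $-h$, so it is tight under the alternative too. The two sequences of laws are thus mutually contiguous.

By Le Cam's first lemma, each subsequential limit $\Delta$ of $\Delta_p$ satisfies $\mathbb E\exp(h^T\Delta-\frac12h^T\mathbf Jh)=1$ for all $h$. Hence $\Delta\sim\mathcal N_d(0,\mathbf J)$. Finally, symmetric differences of $\log Z_p$ along the coordinate vectors give a statistic equal to $\Delta_p+o_P(1)$. ∎

**Proof of Theorem 3.** The supremum over $V$ is at least the risk under $\bar P_{\theta'}$. We apply the local asymptotic minimax theorem [22, Thm. 3.11.5]. It states that, under (3.3), the local minimax risk for a differentiable parameter is at least the expected loss of a centered normal variable with variance $\nabla f^T\mathbf J^{-1}\nabla f$. It remains to compute this variance.

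Let $g$ be the tangent vector to $\mathcal M$ with $\langle g,h\rangle_N=df(h)$ for all tangent $h$. Put $E_0=NHN$ and $h_0=g-\theta[E_0]$, which is tangent by Assumption 2. The bilinear form associated with the braces in (3.2), evaluated at $(h_0,E_0)$ and $(h,E)$, is
$$\langle g,h+\theta[E]\rangle_N-\operatorname{tr}[H(E+E^T)]=df(h).$$
So $E_0$ is the critical point for $h_0$, and $J(h_0,h)=df(h)$ for all tangent $h$. Both $J$ and $df$ vanish along the orbit. Therefore
$$\nabla f^T\mathbf J^{-1}\nabla f=df(h_0)=\|g\|_N^2-2\operatorname{tr}(HNHN)=\mathsf v(f).\qquad∎$$

**Proof of Theorem 4.** The estimator $\hat\sigma_i^2$ has bias $O(1/p)$ and variance $O(1/p^2)$. Hence $\gamma_i=\sigma_i/\hat\sigma_i=1+O_P(1/p)$. Let $\theta'_\gamma$ have natural parameters $(\gamma_i\eta_i,\gamma_i^2\Theta_i)$. Then
$$\log\hat Z_p(\theta')=\log Z_p(\theta'_\gamma)+\sum_in_i\delta_i(\theta',\gamma_i),$$
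where the $\delta_i$ are smooth and vanish at $\gamma_i=1$. Uniformly on $\mathcal M_0$, the sum is $O_P(1)$ and $\theta'_\gamma-\theta'=O_P(1/p)$. By Lemma 5, the distance from $\hat\theta$ to the orbit of $\theta$ tends to zero in probability. Up to rotations, we may write $\theta_p=\theta(t_p)$ and $\hat\theta=\theta(t_p+\hat h/\sqrt p)$, with $\hat h=o_P(\sqrt p)$.

On shrinking neighborhoods of $\theta$, the sum above is constant up to $o_P(1)$. Also $p\{\ell_p(\theta'_\gamma)-\ell_p(\theta')\}=o_P(1)$ there, because $\nabla\ell(\theta)=0$. So (A.12) holds for $\hat Z_p$ with the same $\Delta_p$.

Comparing the value at $\hat h$ with that at $0$ gives $\hat h=O_P(1)$. Comparing it with the value at $\mathbf J^{-1}\Delta_p$ then gives $\hat h=\mathbf J^{-1}\Delta_p+o_P(1)$. The delta method and $\sqrt p(\hat\sigma-\sigma)=o_P(1)$ finish the proof. ∎

**Proof of Theorem 5.** (a) Regard $v_0,v_1$ as unit vectors in $\mathbb R^2$. An orthogonal matrix fixing $\theta$ sends each $v_i$ to $\pm v_i$. The signs agree because $\psi\ne0$, so Assumption 3(b) holds.

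Equation (3.1) says that $S=\sum_is_iv_iv_i^T$ with $s_i=\kappa_iv_i^TD_i^{-1}v_i$. The Sherman–Morrison formula gives $v_i^TQv_i=\tau_i/(1+\tau_i)$, and then (3.5).

The right side of (3.5) is a bounded increasing map of $(s_0,s_1)$. At positive points it lies strictly below its linearization at zero, whose matrix is
$$\begin{pmatrix}\kappa_0&\kappa_0\psi^2\\ \kappa_1\psi^2&\kappa_1\end{pmatrix}.$$
A positive fixed point therefore requires spectral radius greater than one, which is condition (3.6). Conversely, under (3.6), iteration from a small multiple of the Perron vector increases to a positive fixed point. Lemma 1 gives uniqueness, and $\tau_i>s_i$ gives $s_i>s_i^\circ$.

Use the coordinates $z_i=|\lambda_i|^{1/2}v_i$, so that $\Lambda_i=\pm z_iz_i^T$. Put $d_i=z_i^TD_i^{-1}z_i=s_i/(\nu_i|\lambda_i|)$. The form $\|\cdot\|_N^2$ has diagonal blocks $\nu_i(d_iD_i^{-1}+D_i^{-1}z_iz_i^TD_i^{-1})$, with inverses
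$$\nu_i^{-1}\big\{D_i/d_i-z_iz_i^T/(2d_i^2)\big\}.$$
Also $v_i^TNv_i=1/s_i$ and $v_0^TNv_1=0$.

The gradient of $\psi$ in $z_i$ is $(v_{1-i}-\psi v_i)/|\lambda_i|^{1/2}$, and $2H=v_0v_1^T+v_1v_0^T-\psi(v_0v_0^T+v_1v_1^T)$. Hence
$$\|d\psi\|_N^2=\sum_i\frac1{s_i}\Big(1-\psi^2+\frac{\psi^2}{s_i}+\frac1{s_{1-i}}\Big),\qquad 2\operatorname{tr}[(HN)^2]=\frac1{s_0s_1}+\sum_i\frac{\psi^2}{2s_i^2}.$$
For $\lambda_i$, the gradient is $\pm2z_i$ and $H=\lambda_iv_iv_i^T$. Hence
$$\|d\lambda_i\|_N^2=\frac{4\lambda_i^2(1+\lambda_i+1/s_i)}{s_i}-\frac{2\nu_i\lambda_i^4}{s_i^2},\qquad 2\operatorname{tr}[(HN)^2]=\frac{2\lambda_i^2}{s_i^2}.$$
Subtraction gives (3.7).

(b) Theorem 1 applies. With $v_1=m_0/\sqrt\alpha$, we have $S=s_0v_0v_0^T+\nu_0\alpha\,v_1v_1^T$. The calculation in (a) carries over, except that the inverse block for $m_0$ is $D_0/\nu_0$.

The gradient of $\sqrt b$ in $m_0$ is $(v_0-\sqrt b\,v_1)/\sqrt\alpha$. The term $\lambda_0v_0v_0^T$ of $D_0$ therefore adds $\lambda_0(1-b)^2/(\nu_0\alpha)$ to the variance. For $\alpha$, we have $\|d\alpha\|_N^2=4\{\alpha(1+\lambda_0b)+1/\nu_0\}/\nu_0$ and $H=m_0m_0^T$, so the correction is $2/\nu_0^2$. ∎

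**Proof of Theorem 6.** (a) Apply Theorem 3 to the centered model with $K=r=1$. There $N=1/s_i^\circ$ and $D_i=\kappa_iN$, so
$$\mathsf v=2D_i^2/\nu_i-2\lambda_i^2N^2=2\lambda_i^2(1+\lambda_i)/s_i^\circ.$$
The ratio follows from (3.7).

(b) Consider one class, drop its index, and take $\sigma=1$. Let $n$ be the degrees of freedom of $\hat\Sigma$, $l_1$ its outlier, and $l_2,\dots,l_p$ its other eigenvalues. Put $\Theta=\lambda/(1+\lambda)$ and $d_k=(n/p)\Theta(l_1-l_k)$. By [4], $(n/p)\Theta l_1\to1+\nu\lambda$, and the $d_k$, $k\ge2$, stay in a compact subset of $(0,\infty)$ with probability tending to one.

The scalar $G=1-a$ satisfies $L(G)=1+\nu\lambda$ and $\mathcal K_G=1/\kappa<1$. The Marchenko–Pastur law and Lemma 2 therefore give $p^{-1}\sum_{k\ge2}d_k^{-1}\to1-a$.

Given the spectrum, the coordinates $x_k$ of $v$ in the sample eigenbasis have density proportional to $\exp(-\frac p2\sum_{k\ge2}d_kx_k^2)$ on the sphere. Here signs, and a basis of any null space, are chosen uniformly. Thus $y=1-(u^Tv)^2$ has density proportional to $(1-y)^{-1/2}\varphi(y)$ on $(0,1)$, where $\varphi$ is the density of $\sum_{k\ge2}g_k^2/(pd_k)$ for independent standard normal $g_k$.

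Under $\varphi$, fixed deviations from $1-a$ have exponentially small probability. Also $\sup\varphi=O(\sqrt p)$, by the Fourier bound in Lemma 4. Hölder's inequality with exponents $3/2$ and $3$ shows that the weight $(1-y)^{-1/2}\mathbf 1_{y<1}$ changes the law by $o(1)$ in total variation. So, given the spectrum, $\sqrt p\,y$ is asymptotically normal after centering. By the Cauchy–Schwarz inequality, its limiting variance is
$$\varsigma^2=\lim\frac2p\sum_{k\ge2}d_k^{-2}\ge2(1-a)^2.$$

Now choose signs so that $u_i=\sqrt{1-y_i}\,v_i+\sqrt{y_i}\,\omega_i$. By rotation invariance, the $\omega_i$ are uniform on the unit spheres of $v_i^\perp$, independently of each other, the spectra and the $y_i$. The vector $\sqrt p\,(v_0^T\omega_1,v_1^T\omega_0,\omega_0^T\omega_1)$ has a centered normal limit with covariance $\operatorname{diag}(1-\psi^2,1-\psi^2,1)$.

Expand $u_0^Tu_1$, which is positive with probability tending to one. Given the spectra, $\sqrt p(\tilde\psi-\psi)$ is a constant plus an asymptotically centered normal variable with variance
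$$(1-\psi^2)\sum_i\frac{1-a_i}{a_i}+\prod_i\frac{1-a_i}{a_i}+\psi^2\sum_i\frac{\varsigma_i^2}{4a_i^2}\ \ge\ \mathcal V_\psi(s_0^\circ,s_1^\circ).$$
Shifting a centered normal variable cannot decrease its expected loss. This proves the bound for bounded losses, and truncation gives the general case. The strict inequality holds because $\mathcal V_\psi$ is strictly decreasing in each argument and $s_i>s_i^\circ$.

(c) As $\nu_0\downarrow\lambda_0^{-2}$, we have $s_0^\circ\to0$, so both variances diverge. Condition (3.6) still holds at $\nu_0=\lambda_0^{-2}$. By monotone iteration and uniqueness, the positive solution there is a lower bound for the solutions at larger $\nu_0$. Hence $\mathsf v(\lambda_0)$ and $\mathsf v(\psi)$ stay bounded. ∎
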